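# Preconditioned Variance Reduction Methods for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation with $d$ linear features and $n$ stored transitions leads to a finite-sum saddle-point problem that need not be strongly convex. Du et al. (2017) proved that variance reduction solves it at a linear rate. Their bound multiplies the primal and dual condition numbers, and so do the later accelerated bounds for general data. Under the same assumption, we give a method with $O(d)$ work per sample in which the two condition numbers enter additively, under square roots, and are not multiplied by any power of $n$. What remains of their interaction is an angle between two subspaces determined by the data. The result allows off-policy data and any amount of ridge regularization, including none. We also prove a lower bound for span-based sampling methods that matches every conditioning term up to a constant factor.

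## 1 Introduction

Many reinforcement-learning algorithms repeatedly estimate the long-term reward of a fixed policy. With linear features and a stored dataset, a standard estimate minimizes the empirical mean squared projected Bellman error (EM-MSPBE). Computing it directly takes $O(nd^2)$ operations, which motivates iterative methods that spend $O(d)$ operations on each sample.

Du et al. (2017) wrote this minimization as a finite-sum saddle-point problem. They showed that SVRG and SAGA converge linearly on it without primal strong convexity, using $O((n+\kappa_C\kappa_G^2)\log(1/\epsilon))$ samples. Here $\kappa_C$ is the condition number of the feature covariance, and $\kappa_G$ is a condition number of the stochastic gradients. Later work reduced the cost of full gradients (Peng et al., 2020), used proximal steps (Luo et al., 2019), and gave a sharper analysis of unregularized on-policy TD (Mustafin et al., 2024). The problem also remains a test case for general solvers (Tran-Dinh & Nguyen-Trung, 2026).

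In this paper we precondition both variables and apply the preconditioner by a short run of accelerated stochastic gradient descent. After a one-time computation of sampling weights, the method uses

$$
O\Big(\big(n+\chi\sqrt{nd}+\chi\sqrt{d\bar\kappa_C}+\sqrt{d\bar\kappa_D}\big)\log\frac1\epsilon\Big) \tag{1}
$$

samples. The numbers $\bar\kappa_C$ and $\bar\kappa_D$ are dual and primal trace condition numbers. Without regularization, $\chi$ is the secant of an angle and does not depend on the choice of feature basis. On balanced on-policy data with discount $\gamma$, it is at most $(1-\gamma^2)^{-1/2}$.

Two lines of work are closest to ours.

- Accelerated variance reduction is well understood for general finite-sum saddle-point problems (Balamurugan & Bach, 2016; Alacaoglu & Malitsky, 2022; Jin et al., 2022). For features of comparable norms, those bounds contain a term at least $\sqrt{n\bar\kappa_C\kappa_D}$, where $\kappa_D\ge\bar\kappa_D/d$ is a spectral primal condition number. We remove this product by using the two factors of each rank-one sample separately.
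- For least squares, Agarwal et al. (2020) used leverage scores to improve $\sqrt{n\bar\kappa_C}$ to $\sqrt{d\bar\kappa_C}$, which is (1) at $\gamma=0$ up to logarithms. Calling their solver inside an outer iteration costs a pass over the data per call. We show that a crude random solver, which makes no full pass, is enough.

We adapt several known tools. The outer iteration uses the anchor of Alacaoglu & Malitsky (2022), minibatches as in Pichugin et al. (2024), and restarts from the average as in Applegate et al. (2023). The inner solver is a variant of those of Flammarion & Bach (2015), Jain et al. (2018) and Varre & Flammarion (2022). Liu et al. (2019) used inexact preconditioning for SVRG in minimization.

## 2 Preliminaries

### 2.1 Empirical MSPBE

Transition $t$ has features $\phi_t\in\mathbb R^d$, next-state features $\phi_t'$ and reward $r_t$. Put $\psi_t=\phi_t-\gamma\phi_t'$. For off-policy data, multiply $\psi_t$ and $r_t$ by the importance ratio. We treat the triples $(\phi_t,\psi_t,r_t)$ as arbitrary and define

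$$
A=\frac1n\sum_t\phi_t\psi_t^\top,\quad b=\frac1n\sum_t r_t\phi_t,\quad C=\frac1n\sum_t\phi_t\phi_t^\top,\quad D=\frac1n\sum_t\psi_t\psi_t^\top .
$$

Write $\|x\|_S^2=x^\top Sx$. For $\rho\ge0$ we seek

$$
\theta_\star=\arg\min_\theta\ \tfrac12\|A\theta-b\|_{C^{-1}}^2+\tfrac\rho2\|\theta\|^2 .
$$

Throughout we make the assumption of Du et al.

**Assumption 1.** $A$ is nonsingular and $C$ is positive definite.

One *access* reads one transition and performs $O(d)$ operations in exact arithmetic. A *pass* consists of $n$ accesses, one to each transition.

### 2.2 Condition numbers

The objective has Hessian $H=\rho I+A^\top C^{-1}A$. Let $\lambda=\lambda_{\min}(C)$, $\mu=\lambda_{\min}(H)$, and

$$
\kappa=\frac{\|H\|}{\mu},\quad \kappa_C=\frac{\|C\|}{\lambda},\quad \kappa_D=\frac{\|D\|}{\mu},\quad \bar\kappa_C=\frac{\operatorname{tr}C}{\lambda},\quad \bar\kappa_D=\frac{\operatorname{tr}D}{\mu}.
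$$

Let $\chi$ be the least number such that $\chi\ge1$ and $D\preceq\chi^2H$. Then $\chi^2\le\max\{1,\kappa_D\}$. We also have $d\le n$, $d\le\bar\kappa_C\le d\kappa_C$ and $\bar\kappa_D\le d\kappa_D$.

Let $\Phi$ and $\Psi$ have rows $\phi_t^\top$ and $\psi_t^\top$, and let $\Pi$ project orthogonally onto the range of $\Phi$. Then

$$
A^\top C^{-1}A=\tfrac1n\Psi^\top\Pi\Psi\preceq D. \tag{2}
$$

Thus for $\rho=0$, $1/\chi$ is the cosine of the largest principal angle between the ranges of $\Phi$ and $\Psi$. As in Du et al., the algorithms are tuned using the spectral parameters.

## 3 Preconditioning the Saddle-Point Formulation

Put $z=(\theta,w)$. The saddle point $z_\star=(\theta_\star,w_\star)$ of Du et al. is the zero of

$$
B(z)=Gz-\begin{bmatrix}0\\ b\end{bmatrix},\qquad G=\begin{bmatrix}\rho I&-A^\top\\ A&C\end{bmatrix}.
$$

Note that $z^\top Gz\ge0$. We measure errors in the norm of $P=\operatorname{diag}(M,C)$, with two choices of $M$ and of a scale $\Lambda$:

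$$
\text{(I)}\quad M=\tfrac12(\mu I+\chi^{-2}D),\ \ \Lambda=\chi;\qquad\qquad \text{(II)}\quad M=\tfrac12\mu I,\ \ \Lambda=\sqrt\kappa .
$$

Choice (I) gives our main result. Choice (II) gives a bound that can be compared with Du et al. on every dataset.

**Lemma 1.** For both choices, $\|P^{-1/2}GP^{-1/2}\|\le4\Lambda$ and $\|P^{1/2}G^{-1}P^{1/2}\|\le2$.

Applying $P^{-1}$ exactly is too expensive, so we approximate each block as follows. Let $S_0,S_1,\dots$ be i.i.d. matrices with mean $S\succeq\sigma I$, $\sigma>0$, such that $0\preceq S_k\preceq LI$ and $S_k\preceq\tau S$.

> **Algorithm 1: Approximate solution of $Sx=g$**
>
> Set $c=1/1100$, $\alpha=c/L$, $\beta=c\alpha/\tau$, $K=\lceil(c\beta\sigma)^{-1/2}\rceil$ and $x_0=v_0=0$.
>
> For $k=0,\dots,K-1$, compute
> $$y_k=x_k-\beta v_k,\quad h_k=S_ky_k-g,\quad x_{k+1}=y_k-\alpha h_k,\quad v_{k+1}=v_k+h_k.$$
> Return $\frac1K\sum_ky_k$.

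**Lemma 2.** Algorithm 1 takes $O(\sqrt{\tau L/\sigma})$ steps and returns $R_Sg$, where the random matrix $R_S$ does not depend on $g$. The matrices $R_S$ and $R_S^\top$ have the same law, and

$$
\mathbb E\|R_Sg-S^{-1}g\|_S^2\le\tfrac1{100}\|g\|_{S^{-1}}^2 .
$$

Both lemmas are proved in Appendix A. Put $R=\operatorname{diag}(R_M,R_C)$, with $R_M=M^{-1}$ under (II). Then

$$
\mathbb ER\text{ is symmetric},\qquad \mathbb E\|Rg-P^{-1}g\|_P^2\le\tfrac1{100}\|g\|_{P^{-1}}^2 . \tag{3}
$$

The symmetry lets us treat $R$ as an *unbiased* preconditioner for the nearby metric $(\mathbb ER)^{-1}$. This is why constant accuracy suffices.

## 4 A Preconditioned Batch Method

Our batch and stochastic methods share one outer iteration. It uses an unbiased estimate $\widehat G$ of $G$ and an epoch length $N\ge1$.

> **Algorithm 2: One round of preconditioned extragradient**
>
> Given $z_0$, set $z=u=z_0$ and $\eta=1/(80\Lambda)$. Repeat for $\lceil2800\Lambda/N\rceil$ epochs:
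>
> 1. Compute $B(u)$. Define $F(x)=\eta R\big(B(u)+\widehat G(x-u)\big)$, with fresh independent $R$ and $\widehat G$ at every evaluation.
> 2. Perform $N$ steps of
> $$\bar z=z+(u-z)/N,\qquad y=\bar z-F(\bar z),\qquad z\leftarrow\bar z-F(y).$$
> 3. Replace $u$ by the average of the $N$ points $z$ at which these steps began.
>
> Return the average $z_{\rm out}$ of all the points $y$.

**Lemma 3.** Suppose that (3) holds, that $\mathbb E\widehat G=G$, and that for all $x$,

$$
\mathbb E\|(\widehat G-G)x\|_{P^{-1}}^2\le(\Lambda^2/N)\|x\|_P^2. \tag{4}
$$

Then $\mathbb E\|z_{\rm out}-z_\star\|_P^2\le\frac13\|z_0-z_\star\|_P^2$.

We start each round from the previous output. For $\epsilon\le1/2$, after $O(\log(1/\epsilon))$ rounds,

$$
\mathbb E\|z-z_\star\|_P^2\le\epsilon^2\|z_0-z_\star\|_P^2 . \tag{5}
$$

The batch method takes $\widehat G=G$, $N=1$ and $S_k=S$. Lemma 3 and the next theorem are proved in Appendix B.

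**Theorem 1.** With choice (I), the batch method reaches (5) deterministically in
$$O\big((\chi\sqrt{\kappa_C}+\sqrt{\kappa_D})\log(1/\epsilon)\big)$$
passes. With choice (II), it needs $O(\sqrt{\kappa\kappa_C}\log(1/\epsilon))$ passes.

The batch bound of Du et al. is $O(\kappa\kappa_C\log(1/\epsilon))$. At $\rho=0$, the guarantees of Kovalev et al. (2022) and Kovalev & Borodich (2024) grow at least linearly in the condition number of $A$, which can equal $\sqrt{\kappa\kappa_C}$. For bounded $\chi$, Theorem 1 gives $\sqrt\kappa+\sqrt{\kappa_C}$. This is consistent with the lower bounds of Kovalev & Borodich, whose oracle does not provide products with $D$.

## 5 A Stochastic Variance Reduction Method

### 5.1 Sampling weights

Define the leverage scores

$$
\ell_t=\tfrac1n\phi_t^\top C^{-1}\phi_t,\qquad \ell_t'=\tfrac1n\psi_t^\top(D+\chi^2\mu I)^{-1}\psi_t .
$$

Each family sums to at most $d$. With $c_0=12000$, call a distribution $p$ *admissible* if

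$$
c_0p_t\ge\max\Big\{\frac1n,\ \frac{\|\phi_t\|^2}{n\operatorname{tr}C},\ \frac{\|\psi_t\|^2}{n\operatorname{tr}D},\ \frac{\ell_t}d,\ \frac{\ell_t'}d\Big\}\quad\text{for all }t.
$$

**Lemma 4.** Let $\bar\kappa=2+\bar\kappa_C+\bar\kappa_D$. With probability at least $1-\delta$, an admissible distribution can be computed at the cost of
$$O\Big((n+\sqrt{d\bar\kappa})\,\log\bar\kappa\,\log\frac{2n\log\bar\kappa}{\delta}\Big)$$
accesses.

### 5.2 The algorithm and its complexity

All indices are drawn independently from $p$. In Algorithm 1 we use

$$
S_k=\frac{\phi_t\phi_t^\top}{np_t}\ \text{ for }C,\qquad S_k=\frac12\Big(\mu I+\frac{\psi_t\psi_t^\top}{\chi^2np_t}\Big)\ \text{ for }M\text{ under (I)}.
$$

In Algorithm 2 we use

$$
\widehat G=\begin{bmatrix}\rho I&0\\0&0\end{bmatrix}+\frac1m\sum_{i=1}^m\frac{J_{t_i}}{np_{t_i}},\qquad J_t=\begin{bmatrix}0&-\psi_t\phi_t^\top\\ \phi_t\psi_t^\top&\phi_t\phi_t^\top\end{bmatrix}.
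$$

Let $\bar L^2$ be the larger of $\|\frac1n\sum_t\|\phi_t\|^2\psi_t\psi_t^\top\|$ and $\|\frac1n\sum_t\|\psi_t\|^2\phi_t\phi_t^\top\|$. Set $V=4c_0d\chi^2$ under (I) and $V=4c_0(d+\bar L^2/(\lambda\mu))$ under (II). Choose

$$
N=\big\lceil\Lambda\min\{1,\sqrt{n/V}\}\big\rceil,\qquad m=\lceil NV/\Lambda^2\rceil,
$$

and use $\widehat G=G$ if $m\ge n$. Apart from the data and the sampling table, the iteration stores $O(d)$ numbers.

**Theorem 2 (Main result).** Let Assumption 1 hold, let $\rho\ge0$, and let $p$ be admissible. With choice (I), the method reaches (5) in

$$
O\Big(\big(n+\chi\sqrt{nd}+\chi\sqrt{d\bar\kappa_C}+\sqrt{d\bar\kappa_D}\big)\log\frac1\epsilon\Big)
$$

accesses. With choice (II), the number of accesses is

$$
O\Big(\big(n+\bar L\sqrt{n/(\lambda\mu)}+\sqrt{\kappa d\bar\kappa_C}\big)\log\frac1\epsilon\Big). \tag{6}
$$

The implied constants are absolute. Lemma 4 and Theorem 2 are proved in Appendix C.

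### 5.3 Lower bounds

We use a span model in the spirit of Lan & Zhou (2018), extended to allow data-dependent sampling. The *profile* of transition $t$ is
$$(r_t,\ \|\phi_t\|,\ \|\psi_t\|,\ \phi_t^\top C^{-1}\phi_t,\ \psi_t^\top D^{-1}\psi_t).$$
A *sampling method* draws a sequence of $T$ indices. Their joint law may depend in any way on the unordered dataset and on the ordered list of profiles.

The method maintains a subspace $Z\subseteq\mathbb R^d$, initially $\{0\}$. Transition $t$ is *active* if $r_t\ne0$ or if one of $\phi_t,\psi_t$ is not orthogonal to $Z$. Drawing an active transition adds $\phi_t$ and $\psi_t$ to $Z$, and drawing an inactive one has no effect. The output is any vector in the final $Z$. A *batch method* instead adds, in each pass, the vectors of all transitions that were active when the pass began.

Started at zero, TD, GTD2, SVRG, SAGA and TD-SVRG are sampling methods under uniform, cyclic, shuffled, norm-based or leverage-based sampling. So is our method when $p$ is built from the profiles, which is possible because the numbers $\frac1n\psi_t^\top D^{-1}\psi_t\ge\ell_t'$ sum to $d$.

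**Theorem 3.** Let $\Delta\ge8$ be an integer. Let $X\ge6$, $K_C\ge9$, $K_D\ge X^2$ and $0<\epsilon\le1/(16\Delta)$. There are a dimension $d$ and a dataset satisfying Assumption 1, with
$$\rho=0,\quad n=\Delta d,\quad \chi\le X,\quad \kappa_C\le K_C,\quad \kappa_D\le K_D,$$
for which the following holds. Any sampling method that achieves $\mathbb E\|\theta-\theta_\star\|^2\le\epsilon^2\|\theta_\star\|^2$ on every ordering of the dataset has

$$
T=\Omega\Big(\Big(\frac n{\log\Delta}+X\sqrt{nd}+Xd\sqrt{K_C}+d\sqrt{K_D}\Big)\log\frac1\epsilon\Big).
$$

There is also a dataset with these parameter bounds on which every batch method needs $\Omega((X\sqrt{K_C}+\sqrt{K_D})\log(1/\epsilon))$ passes.

The proof is in Appendix D. On this class $w_\star=0$, and $M$ has condition number at most $1+K_D$. Hence, for $\epsilon\le1/K_D$, converting (5) to Euclidean error costs only a constant factor. Theorem 1 is then optimal in this model, and Theorem 2 is optimal except for a factor $\log(n/d)$ in its first term.

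## 6 Comparison of Different Algorithms

**General data.** Let $A_t=\phi_t\psi_t^\top$, $C_t=\phi_t\phi_t^\top$ and $\zeta=8\|H\|/\lambda$. Du et al. define $\kappa_G=L_G/\mu$, where

$$
L_G^2=\Big\|\frac1n\sum_tG_t^\top G_t\Big\|,\qquad G_t=\begin{bmatrix}\rho I&-\sqrt\zeta A_t^\top\\ \sqrt\zeta A_t&\zeta C_t\end{bmatrix}.
$$

The diagonal blocks of $G_t^\top G_t$ are $\rho^2I+\zeta A_t^\top A_t$ and $\zeta A_tA_t^\top+\zeta^2C_t^2$. Hence $L_G^2\ge\zeta\bar L^2$. Taking the trace of the second block gives $L_G^2\ge\zeta^2(\operatorname{tr}C)^2/d$. Therefore

$$
\kappa_G^2\ge\max\{8\kappa\bar L^2/(\lambda\mu),\ 64\kappa^2\bar\kappa_C\}.
$$

On every dataset, the factor multiplying $\log(1/\epsilon)$ in (6) is thus $O(n+\kappa_G\sqrt{n/\kappa})$. This is never larger in order than their $n+\kappa_C\kappa_G^2$.

Table 1 lists the main bounds. Its second row is generous to the general-purpose methods: it grants them $\mu$ in place of $\rho$, the mean-square constant $\bar L$, and accelerated dependence on $C$. It assumes that the norms $\|\phi_t\|$ are comparable across $t$, and likewise the norms $\|\psi_t\|$, so that $\bar L^2=\Omega(\|D\|\operatorname{tr}C)$.

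**Table 1.** Accesses per factor $\log(1/\epsilon)$, ignoring other logarithms. The last three rows concern balanced on-policy data with unit-norm features.

| Method | Accesses |
|---|---|
| SVRG/SAGA (Du et al.) | $n+\kappa_C\kappa_G^2$ |
| Accelerated saddle-point methods, at best | $n+\sqrt{n\bar\kappa_C(1+\kappa_D)}$ |
| **Theorem 2** | $n+\chi\sqrt{nd}+\chi\sqrt{d\bar\kappa_C}+\sqrt{d\bar\kappa_D}$ |
| TD-SVRG (Mustafin et al.), $\rho=0$ | $n+\bar\kappa_C/(1-\gamma)$ |
| Projected value iteration with the solver of Agarwal et al., $\rho=0$ | $(n+\sqrt{d\bar\kappa_C})/(1-\gamma)$ |
| **Corollary 1** | $n+\sqrt{nd/(1-\gamma)}+\sqrt{d\bar\kappa_C}/(1-\gamma)$ |

By the inequalities of Section 2.2, the third row never exceeds the second in order. The gap can be polynomial. Take $n=d^2$, $\chi=O(1)$, $\kappa_C\asymp\kappa_D\asymp d^2$ and $\bar\kappa_C\asymp\bar\kappa_D\asymp d^3$. Then Theorem 2 gives $O(n)$, while the second row is of order $n^{7/4}$.

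**Balanced on-policy data.** Call on-policy data *balanced* if $\sum_t\phi_t'\phi_t'^\top\preceq\sum_t\phi_t\phi_t^\top$. Complete episodes with zero terminal features are balanced, and so is a trajectory that ends where it began.

**Corollary 1.** For balanced data and any $\rho\ge0$, we have $\chi^2\le1/(1-\gamma^2)$ and $\bar\kappa_D\le4\bar\kappa_C/(1-\gamma)^2$. Hence the last row of Table 1 holds.

*Proof.* Let $x=\Phi\theta\ne0$. The vector $\Psi\theta$ lies in the ball of radius $\gamma\|x\|$ about $x$. Its component along $x$ is therefore at least $(1-\gamma)\|x\|$, and its angle with $x$ is at most $\arcsin\gamma$. By (2), $H\succeq(1-\gamma)^2C$ and $H\succeq(1-\gamma^2)D$. Also $D\preceq4C$. ∎

This row never exceeds either of the two above it in order. All these comparisons are worst-case in the displayed parameters. A bound in other parameters, such as $\lambda_{\min}(A+A^\top)$, may be smaller on a particular dataset.

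## 7 Extensions

### 7.1 Eligibility traces

For $\rho=0$, the solution $A^{-1}b$ does not depend on $C$. We may therefore keep $\psi_t$ and replace $\phi_t$ by its eligibility trace in $A$, $b$ and $C$. Theorems 1 and 2 then apply with the parameters of the modified data.

### 7.2 Quadratic memory

Spectral approximations of any fixed accuracy, and constant-factor leverage scores, can be computed with high probability in $\widetilde O(nd+d^\omega)$ operations, where $\omega$ is the matrix multiplication exponent (Cohen et al., 2015). Inverting $(1\pm\frac1{20})$-approximations of $C$ and $M$ gives a fixed $R$ that satisfies (3) and costs $O(d^2)$ to apply. A round then costs $O(n+\chi\sqrt{nd})$ accesses, whatever the condition numbers.

## 8 Conclusions

The primal and dual condition numbers of policy evaluation need not be multiplied by each other or by the sample size. The resulting rate is nearly optimal among sampling methods.

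The lower bound has limits. It does not cover methods that adapt their sampling to the iterates. Its instances are general lists of transitions rather than single trajectories, and the instance for the terms $n$ and $\chi\sqrt{nd}$ has exponentially large dimension. We have not optimized constants or run experiments. Removing the need to know the spectral parameters is also open.

## References

- Agarwal, Kakade, Kidambi, Lee, Netrapalli, Sidford (2020). Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426.
- Alacaoglu, Malitsky (2022). Stochastic variance reduction for variational inequality methods. arXiv:2102.08352.
- Applegate, Hinder, Lu, Lubin (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*
- Balamurugan, Bach (2016). Stochastic variance reduction methods for saddle-point problems. *NIPS*.
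- Cohen, Lee, Musco, Musco, Peng, Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Du, Chen, Li, Xiao, Zhou (2017). Stochastic variance reduction methods for policy evaluation. arXiv:1702.07944.
- Flammarion, Bach (2015). From averaging to acceleration, there is only a step-size. *COLT*.
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
- Jin, Sidford, Tian (2022). Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640.
- Kovalev, Borodich (2024). On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
- Kovalev, Gasnikov, Richtárik (2022). Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. arXiv:2112.15199.
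- Lan, Zhou (2018). An optimal randomized incremental gradient method. *Math. Program.*
- Li, Miller, Peng (2013). Iterative row sampling. *FOCS*.
- Liu, Feng, Yin (2019). Acceleration of SVRG and Katyusha X by inexact preconditioning. arXiv:1905.09734.
- Luo, Chen, Li, Xie, Zhang (2019). A stochastic proximal point algorithm for saddle-point problems. arXiv:1909.06946.
- Mustafin, Olshevsky, Paschalidis (2024). Closing the gap between SVRG and TD-SVRG with gradient splitting. arXiv:2211.16237.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*.
- Peng, Touati, Vincent, Precup (2020). SVRG for policy evaluation with fewer gradient evaluations. *IJCAI*.
- Pichugin, Pechin, Beznosikov, Gasnikov (2024). Optimal analysis of method with batching for monotone stochastic finite-sum variational inequalities. arXiv:2401.07858.
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
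- Spielman, Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Tran-Dinh, Nguyen-Trung (2026). Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576.
- Varre, Flammarion (2022). Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744.

## A Analysis of the Preconditioner

### A.1 Proof of Lemma 1

By (2), the definition of $\chi$ and $\rho\le\mu$, both choices satisfy
$$\rho I\preceq2M,\qquad M\preceq H\preceq2\Lambda^2M.$$
The symmetric part of $P^{-1/2}GP^{-1/2}$ is $\operatorname{diag}(\rho M^{-1},I)$, of norm at most $2$. The skew part has norm $\|C^{-1/2}AM^{-1/2}\|\le\sqrt2\Lambda$. Since $\Lambda\ge1$, the first claim follows.

Next suppose $G(\theta,w)=(f,g)$. Put $Y=C^{-1/2}AH^{-1/2}$, so that $\|Y\|\le1$. Elimination gives

$$
H^{1/2}\theta=H^{-1/2}f+Y^\top C^{-1/2}g,\qquad C^{1/2}w=(I-YY^\top)C^{-1/2}g-YH^{-1/2}f .
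$$

As $M\preceq H$, both $\|\theta\|_M$ and $\|w\|_C$ are at most $\|f\|_{M^{-1}}+\|g\|_{C^{-1}}$. Hence $\|(\theta,w)\|_P^2\le4\|(f,g)\|_{P^{-1}}^2$. ∎

### A.2 Proof of Lemma 2

The step count follows from $K=\lceil c^{-3/2}\sqrt{\tau L/\sigma}\rceil$.

*Symmetry.* With $a_i=\alpha+i\beta$, the recursion gives $y_k=\sum_{j<k}a_{k-j}(g-S_jy_j)$. Unrolling it yields

$$
R_S=\frac1K\sum_{j\ge1}(-1)^{j-1}\sum_{0\le k_0<\dots<k_j<K}\Big(\prod_{i=1}^ja_{k_i-k_{i-1}}\Big)S_{k_{j-1}}\cdots S_{k_1},
$$

where the matrix product is $I$ for $j=1$. The substitution $k\mapsto K-1-k$ shows that $R_S^\top$ is the same expression for the reversed sequence $S_{K-1},\dots,S_0$. That sequence has the same law.

*An energy inequality.* Suppose $y=x-\beta v$, $x^+=y-\alpha h$, $v^+=v+h$ and $\mathbb E[h\mid x,v]=Sy$. Put $\mathcal E=\|x\|^2+\beta\|v\|_{S^{-1}}^2$. Expanding the squares and using $\|y\|^2+2\beta\langle y,v\rangle\le\|x\|^2$ gives

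$$
\mathbb E\,\mathcal E^+\le\mathbb E\big[\mathcal E-2\alpha\|y\|_S^2+\alpha^2\|h\|^2+\beta\|h\|_{S^{-1}}^2\big]. \tag{7}
$$

*Bias.* Let $x_\star=S^{-1}g$. The triple $(\mathbb Ex_k-x_\star,\ \mathbb Ey_k-x_\star,\ \mathbb Ev_k)$ obeys this recursion with $h=Sy$, separately along each eigenvector of $S$.

Fix an eigenvalue $s$, and let $\xi$ be the corresponding coordinate of $x_\star$. In this coordinate the energy starts at $\xi^2$ and changes by at most $sy^2(-2\alpha+\alpha^2s+\beta)\le0$ per step. Since $x^+=(1-\alpha s)y$, we get $|y|\le2|\xi|$. Hence $\|\mathbb Ey_k\|_S\le3\|x_\star\|_S$.

Moreover, $\mathbb Ev_K=KS(\mathbb ER_Sg-x_\star)$ and $\beta\|\mathbb Ev_K\|_{S^{-1}}^2\le\|x_\star\|^2$. Therefore

$$
\|\mathbb ER_Sg-x_\star\|_S^2\le\frac{\|x_\star\|^2}{\beta K^2}\le c\|x_\star\|_S^2 .
$$

*Variance.* The centered variables, marked by tildes, also obey the recursion, with zero initial energy. Since $S_k^2\preceq LS_k$ and $S_kS^{-1}S_k\preceq\tau S_k$,

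$$
\mathbb E\|\tilde h_k\|^2\le L\,\mathbb E\|y_k\|_S^2,\qquad \mathbb E\|\tilde h_k\|_{S^{-1}}^2\le\tau\,\mathbb E\|y_k\|_S^2 .
$$

Sum (7) and use $\alpha^2L+\beta\tau=2c\alpha$ to obtain

$$
\sum_{k<K}\mathbb E\|\tilde y_k\|_S^2\le c\sum_{k<K}\big(\mathbb E\|\tilde y_k\|_S^2+9\|x_\star\|_S^2\big).
$$

By convexity, $\mathbb E\|R_Sg-\mathbb ER_Sg\|_S^2\le10c\|x_\star\|_S^2$. Adding the squared bias gives $11c\|x_\star\|_S^2=\frac1{100}\|g\|_{S^{-1}}^2$. ∎

## B Linear Convergence of the Outer Iteration

### B.1 Proof of Lemma 3

By (3) and Jensen's inequality, $0.9P^{-1}\preceq\mathbb ER\preceq1.1P^{-1}$. Put $Q=(\mathbb ER)^{-1}$. Replace each point $z$ by $Q^{1/2}(z-z_\star)$, replace $R$ by $Q^{1/2}RQ^{1/2}$, and multiply $G$ and $\widehat G$ on both sides by $Q^{-1/2}$. The algorithm keeps its form, with $B(u)=Gu$ and $x^\top Gx\ge0$. Lemma 1, (3) and (4) give

$$
\mathbb ER=I,\quad \mathbb E\|Rg\|^2\le\tfrac98\|g\|^2,\quad \eta\|G\|\le\tfrac1{16},\quad \|G^{-1}\|\le\tfrac52,\quad \eta^2\mathbb E\|(\widehat G-G)x\|^2\le\frac{\|x\|^2}{256N}.
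$$

*One step.* Condition on $z$ and $u$, and define

$$
f(x)=\Big(\eta^2\|Gx\|^2+\frac{\|x-u\|^2}{256N}\Big)^{1/2}.
$$

Then $\mathbb EF(x)=\eta Gx$ and $\mathbb E\|F(x)\|^2\le\frac98f(x)^2$. The function $f$ is $\frac{\sqrt2}{16}$-Lipschitz. As $y=\bar z-F(\bar z)$, Minkowski's inequality gives $(\mathbb Ef(y)^2)^{1/2}\le(1+\frac3{32})f(\bar z)$. Thus

$$
\mathbb E\|F(y)\|^2\le\tfrac32f(\bar z)^2. \tag{8}
$$

Let $v=\mathbb Ey=\bar z-\eta G\bar z$. Then

$$
\mathbb E\langle F(y),\bar z\rangle=\eta\langle Gv,v\rangle+\eta^2\langle Gv,G\bar z\rangle\ge\tfrac{15}{16}\eta^2\|G\bar z\|^2 .
$$

The definition of $\bar z$ gives

$$
\|\bar z\|^2\le(1-\tfrac1N)\|z\|^2+\tfrac1N\|u\|^2-\tfrac1N\|\bar z-u\|^2 .
$$

Now expand $\|z^+\|^2$ for $z^+=\bar z-F(y)$. The negative terms supplied by the last two displays total at least $\frac{15}8f(\bar z)^2$, which is at least $\frac54\mathbb E\|F(y)\|^2$ by (8). Hence

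$$
\mathbb E\|z^+\|^2+\tfrac14\mathbb E\|F(y)\|^2\le\|z\|^2+\tfrac1N\big(\|u\|^2-\|z\|^2\big). \tag{9}
$$

*One round.* By convexity, the squared norm of the next anchor is at most the epoch average of $\|z\|^2$. Summing (9) over all $T\ge2800\Lambda$ steps therefore gives

$$
\mathbb E\big[\|z_{\rm end}\|^2+\|u_{\rm end}\|^2\big]+\tfrac14\sum_k\mathbb E\|F(y_k)\|^2\le2\|z_0\|^2. \tag{10}
$$

Within an epoch, the terms $(u-z)/N$ sum to the old anchor minus the new one. So
$$\sum_kF(y_k)=2z_0-z_{\rm end}-u_{\rm end}.$$
By (10), this vector has root-mean-square norm at most $4\|z_0\|$. The vectors $F(y_k)-\eta Gy_k$ are martingale differences, and by (10) their sum has root-mean-square norm at most $\sqrt8\|z_0\|$. Consequently

$$
\eta T\,(\mathbb E\|Gz_{\rm out}\|^2)^{1/2}\le7\|z_0\|.
$$

Since $\eta T\ge35$ and $\|G^{-1}\|\le\frac52$, we get $\mathbb E\|z_{\rm out}\|^2\le\frac14\|z_0\|^2$. Returning to the $P$-norm multiplies $\frac14$ by at most $1.1/0.9$, which leaves it below $\frac13$. ∎

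### B.2 Proof of Theorem 1

Condition (4) is trivial for $\widehat G=G$. A round has $O(\Lambda)$ steps. Apply Lemma 2 with $\tau=1$ and $L=\|S\|$. An application of $R$ takes $O(\sqrt{\kappa_C}+\sqrt{1+\kappa_D/\chi^2})$ passes under (I), and $O(\sqrt{\kappa_C})$ passes under (II). Multiplying by $\Lambda$ and using Lemma 3 proves both bounds. ∎

## C Analysis of the Stochastic Method

### C.1 Proof of Theorem 2

*Variance.* For $z=(\theta,w)$ and $t\sim p$,

$$
\mathbb E\Big\|\frac{J_tz}{np_t}\Big\|_{P^{-1}}^2\le\sum_t\frac{(\phi_t^\top w)^2\|\psi_t\|_{M^{-1}}^2+2(\psi_t^\top\theta)^2\|\phi_t\|_{C^{-1}}^2+2(\phi_t^\top w)^2\|\phi_t\|_{C^{-1}}^2}{n^2p_t}.
$$

Under (I), $\|\phi_t\|_{C^{-1}}^2=n\ell_t$ and $\|\psi_t\|_{M^{-1}}^2=2\chi^2n\ell_t'$. Admissibility and $D\preceq2\chi^2M$ bound the sum by

$$
2c_0d\big(\chi^2\|w\|_C^2+\|\theta\|_D^2+\|w\|_C^2\big)\le V\|z\|_P^2 .
$$

Under (II), use $c_0p_t\ge1/n$ in the first two terms and $c_0p_t\ge\ell_t/d$ in the third. The sum is at most

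$$
\frac{2c_0\bar L^2}{\lambda\mu}\|w\|_C^2+\frac{4c_0\bar L^2}{\lambda\mu}\|\theta\|_M^2+2c_0d\|w\|_C^2\le V\|z\|_P^2 .
$$

Averaging $m\ge NV/\Lambda^2$ independent samples gives (4), so Lemma 3 applies.

*Cost of gradients.* As $N\le2\Lambda$, a round has $O(\Lambda)$ steps. It has $O(1+\sqrt{V/n})$ epochs, whose full gradients cost $O(n+\sqrt{nV})$ accesses. Also $m\le1+V/\Lambda^2+\sqrt{nV}/\Lambda$ and $\min\{n,V/\Lambda^2\}\le\sqrt{nV}/\Lambda$. The products with $\widehat G$ therefore cost $O(\Lambda\min\{m,n\})=O(\Lambda+\sqrt{nV})$.

*Cost of preconditioning.* By admissibility, Lemma 2 applies with

$$
(L,\tau,\sigma)=(c_0\operatorname{tr}C,\ c_0d,\ \lambda)\quad\text{for }C,
$$
$$
(L,\tau,\sigma)=\big(\tfrac12(\mu+c_0\chi^{-2}\operatorname{tr}D),\ 1+c_0d,\ \tfrac\mu2\big)\quad\text{for }M\text{ under (I)}.
$$

The two solves cost $O(\sqrt{d\bar\kappa_C})$ and $O(\sqrt d+\sqrt{d\bar\kappa_D}/\chi)$ accesses. Each is called $O(\Lambda)$ times per round. Adding the costs gives (1) under (I). It gives (6) under (II), where $\sqrt{nd}\le n$ is absorbed. ∎

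### C.2 Proof of Lemma 4

We use the random projections of Spielman & Srivastava (2011) and a decreasing ridge, as in Li et al. (2013) and Agarwal et al. (2020). Lemma 2 takes the place of an accurate solver.

Let $U=\sum_tv_tv_t^\top$ be $C$ or $D$, with $v_t=\phi_t/\sqrt n$ or $\psi_t/\sqrt n$. Put $(\nu_\star,\sigma_\star)=(0,\lambda)$ for $C$ and $(\chi^2\mu,\chi^2\mu)$ for $D$. Write $\ell_t(\nu)=v_t^\top(U+\nu I)^{-1}v_t$. Call an estimate of this score *good* if it lies in $[\ell_t(\nu)/256,\ 9\ell_t(\nu)]$.

Let $\nu$ run through $\nu_\star+2^{-j}\operatorname{tr}U$ for $j=0,1,\dots$ until $2^{-j}\operatorname{tr}U\le\sigma_\star$, and then set $\nu=\nu_\star$. There are $O(\log\bar\kappa)$ stages. Between stages, each score grows by a factor in $[1,2]$. At the first stage, $\|v_t\|^2/\nu$ is good.

Suppose the previous estimates are good. Let $p$ be the equal mixture of their normalization and the distribution $\|v_t\|^2/\operatorname{tr}U$. Lemma 2 applies to $S=U+\nu I$ and $S_k=\nu I+v_tv_t^\top/p_t$, with
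$$L=\nu+2\operatorname{tr}U,\qquad\tau=O(d),\qquad\sigma=\max\{\nu,\sigma_\star\}.$$
Form $g=\sum_t\xi_tv_t+\sqrt\nu\,\xi'\sim\mathcal N(0,S)$ from independent standard Gaussians. Computing $(v_t^\top R_Sg)^2$ for all $t$ costs $O(n+\sqrt{d\bar\kappa})$ accesses.

Given $R_S$, the number $v_t^\top R_Sg$ is a centered Gaussian with standard deviation $\|R_S^\top v_t\|_S$. Lemma 2 also holds for $R_S^\top$, which has the same law. By Markov's inequality, the standard deviation lies in $[\frac12,\frac32]\sqrt{\ell_t(\nu)}$ with probability at least $0.96$. A standard Gaussian has absolute value in $[\frac18,2]$ with probability at least $0.85$. So each estimate is good with probability at least $0.8$.

Take medians of $O(\log(2n\log\bar\kappa/\delta))$ independent repetitions. By Hoeffding's inequality and a union bound, all estimates at all stages are good with probability at least $1-\delta$. After normalization, the final estimates are at least $\ell_t/(2304d)$ and $\ell_t'/(2304d)$. Their equal mixture with the uniform distribution and the two squared-norm distributions is admissible, because $5\cdot2304\le c_0$. ∎

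## D Proof of the Lower Bounds

The constructions build on the chain of Nesterov (2004). The second also borrows the idea of separating two coupled sets by a long path from Scaman et al. (2017).

Since $\rho=0$, dropping the factor $1/n$ from $A,b,C,D$ changes neither $\theta_\star$ nor $\chi,\kappa_C,\kappa_D$. We drop it, and pad each dataset with zero transitions to reach $n=\Delta d$. Rewards are zero unless specified. Each construction has a ratio $q\in[1/\Delta,1)$ and a depth

$$
h=\Big\lfloor\frac{\log(1/(4\epsilon))}{\log(1/q)}\Big\rfloor .
$$

Then $h\ge1$, $q^{2h}\ge16\epsilon^2$, and $h=\Omega(\log(1/\epsilon)/\log(1/q))$.

### D.1 Guarded coordinates

Say that a transition is *used* when it is drawn while active. A sequence of distinct transitions *guards* coordinate $i$ if two conditions hold:

1. None of them is active before its predecessor is used.
2. $Z$ vanishes in coordinate $i$ until the last one is used.

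**Lemma 5.** Suppose $n_0\ge2\ell$ transitions share a profile, and each coordinate in a set $\mathcal I$ is guarded by a sequence of $\ell$ of them. Suppose also that $\sum_{i\in\mathcal I}\theta_{\star,i}^2\ge\frac16q^{2h}\|\theta_\star\|^2>0$. Then the accuracy in Theorem 3 requires $T>n_0\ell/11$ for a sampling method, and at least $\ell$ passes for a batch method.

*Proof.* Permute the $n_0$ transitions uniformly among their positions. The law of the index sequence does not change, so the sequence is independent of the permutation. If $T\le n_0\ell/11$, a given guarding sequence is drawn in order with probability at most

$$
\frac{\binom T\ell}{n_0(n_0-1)\cdots(n_0-\ell+1)}\le\Big(\frac{2eT}{n_0\ell}\Big)^\ell\le\frac12 .
$$

Each output coordinate in $\mathcal I$ is therefore zero with probability at least $\frac12$. Averaged over orderings, the squared error is at least $\frac{16}{12}\epsilon^2\|\theta_\star\|^2$, so some ordering violates the accuracy requirement. A pass uses at most one new member of each guarding sequence, which gives the batch claim. ∎

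### D.2 The terms $n/\log\Delta$ and $X\sqrt{nd}$

Set
$$k=\lfloor(\Delta-3)/2\rfloor,\qquad a=\frac{3k+X\sqrt k}{X-1},\qquad q=\frac{\sqrt k}a.$$
Then $1/q=1+(3\sqrt k+1)/(X-1)\le1+3\sqrt\Delta/X\le\Delta$.

Index the coordinates by the vertices of a complete $k$-ary tree with root $o$ and levels $0,\dots,2h-1$. Include the following pairs $(\phi,\psi)$:

- $(e_{v'},-e_v)$ for every vertex $v$ and child $v'$;
- $k$ copies each of $(e_v,e_v)$ and $(e_v,-e_v)$ for every $v$;
- $(\sqrt a\,e_v,\sqrt a\,e_v)$ for every $v$, with reward $\sqrt a$ if $v=o$;
- $(0,\sqrt k\,e_v)$ for every leaf $v$, and the single pair $(e_o,0)$.

There are at most $(2k+3)d\le\Delta d$ transitions. Define $We_v=k^{-1/2}\sum_{v'\text{ child of }v}e_{v'}$, so that $\|W\|\le1$. Then

$$
A=a(I-qW),\qquad b=ae_o,\qquad C=(2k+a+1)I,\qquad D=(3k+a)I.
$$

Thus $\kappa_C=1$ and $\chi^2=\kappa_D\le(3k+a)^2/(a-\sqrt k)^2=X^2$.

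The solution $\theta_\star=\sum_jq^jW^je_o$ has squared norm $q^{2j}$ on level $j$. Levels $h$ and deeper carry at least a fraction $q^{2h}/2$ of the total. Each vertex on those levels is guarded by the first $h$ edges of its path from the root.

The first two kinds of transition share a profile, and there are at least $2kd\ge n/2$ of them. Lemma 5 gives $T=\Omega(nh)$. Since $\log(1/q)\le\min\{\log\Delta,\ 3\sqrt\Delta/X\}$,

$$
T=\Omega\big((n/\log\Delta+X\sqrt{nd})\log(1/\epsilon)\big).
$$

### D.3 The term $Xd\sqrt{K_C}$

Set $s=\lfloor\sqrt{K_C}/3\rfloor$ and $q=1-3/X$. Arrange the transitions, which we call rows, in $2h$ consecutive segments of length $3s$. Let $\mathsf L_j$ and $\mathsf R_j$ be the left and right thirds of segment $j$, with $\mathsf R_0=\emptyset$. The other rows are *middle rows*.

Index the coordinates by the rows that are not first in their segment, so $d=2h(3s-1)$. Put $e_i=0$ when $i$ is not a coordinate.

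*Features.* Let $\phi_i=e_i-e_{i+1}$. The range of $\Phi$ consists of the vectors that sum to zero on every segment. The eigenvalues of $C$ are $4\sin^2(\pi i/(6s))$ for $1\le i<3s$, so $\kappa_C\le9s^2\le K_C$.

For $1\le j\le2h$, let $g_j=\mathbf 1_{\mathsf L_j}-q\mathbf 1_{\mathsf R_{j-1}}$. Make $\Psi$ block diagonal as follows. The group $\mathsf R_{j-1}\cup\mathsf L_j$ has one more row than it has coordinates. Give its block orthonormal columns spanning the orthogonal complement of $g_j$ within the group. For every other row, let $\psi_i=e_i$. Then $D=I$, and the range of $\Psi$ is $\{g_1,\dots,g_{2h}\}^\perp$.

*The angle.* Let $v=\Psi\theta$ and $y=(I-\Pi)v$. The vector $y$ has a constant value $y_j$ on segment $j$; put $y_0=0$. Since $g_j^\top v=0$,
$$s(y_j-qy_{j-1})=g_j^\top(y-v).$$
The $g_j$ have disjoint supports and $\|g_j\|^2\le2s$. Hence

$$
s^2(1-q)^2\sum_jy_j^2\le2s\|\Pi v\|^2,\qquad\text{and so}\qquad \|v\|^2=\|\Pi v\|^2+3s\sum_jy_j^2\le\frac{7\|\Pi v\|^2}{(1-q)^2}.
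$$

Thus $A$ is nonsingular and $\chi^2=\kappa_D\le X^2$.

*The solution.* Take the reward vector $r=\mathbf 1_{\mathsf L_1}$, and let $y_\star$ equal $q^{j-1}$ on segment $j$. The vector $r-y_\star$ is orthogonal to every $g_j$, and $\Phi^\top y_\star=0$. Hence $\Psi\theta_\star=r-y_\star$.

It follows that $\|\theta_\star\|^2\le3s\sum_{j=1}^{2h}q^{2(j-1)}$, and that $\theta_{\star,i}=-q^{j-1}$ for each middle row $i$ of segment $j$. The middle coordinates of segments $j>h$ therefore carry at least a fraction $q^{2h}/6$ of $\|\theta_\star\|^2$.

*Guards.* Fix a middle row $i$. Earlier rows involve only coordinates at most $i$. Later rows involve only coordinates greater than $i$ and have zero reward. So no later row is active, and $Z$ vanishes beyond coordinate $i$, until row $i$ is used. The first $sh$ middle rows thus guard every coordinate of the segments $j>h$.

All $2sh\ge d/3$ middle rows have the profile $(0,\sqrt2,1,1-\frac1{3s},1)$. Lemma 5 applies with $\ell=sh=\Omega(X\sqrt{K_C}\log(1/\epsilon))$. It gives $\ell$ passes and $T=\Omega(d\ell)$.

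### D.4 The term $d\sqrt{K_D}$

Set $q=1-2/\sqrt{K_D}$ and $d=2h+1$. For $i=1,\dots,d$, let $\phi_i=e_i$ and $\psi_i=e_i-qe_{i-1}$, with $e_0=0$. Let $r_1=1$. Then $C=I$ and $H=D$, so $\chi=1$. Also $\kappa_D\le4/(1-q)^2=K_D$.

The solution is $\theta_{\star,i}=q^{i-1}$. The coordinates $i>h$ carry at least a fraction $q^{2h}/2$ of its squared norm, and they are guarded by rows $2,\dots,h+1$. The $2h$ rows $2,\dots,d$ share a profile. Lemma 5 gives $h=\Omega(\sqrt{K_D}\log(1/\epsilon))$ passes and $T=\Omega(dh)$.

### D.5 Proof of Theorem 3

After division by $d$, each of the three bounds on $T$ depends only on $\Delta,X,K_C,K_D$ and $\epsilon$. Choose the construction for which this quotient is largest. It is at least a third of the sum of the three, which proves the sampling bound. For batch methods, choose whichever of D.3 and D.4 requires more passes. ∎
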